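# Exponentially Many Density-Dependent Segregation Transitions in Tuned Multi-class Schelling Games at Maximum Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent game-theoretic model [1] explains why a denser city can be more segregated, and locates the onset of segregation from the Hessian of a potential. We ask how complicated the density dependence of this model can be for $k$ classes with fixed population shares. We work in the large-city limit and take equilibrium to mean the global maximum of the potential. With finely tuned, class-dependent parameters, the city is segregated on at least $2^{k-2}$ disjoint density intervals and mixed between them. These intervals are exponentially narrow. The Hessian test detects none of them, and can never produce more than $k+1$ intervals. The base 2 is optimal at finite resolution: if the parameters and inverse shares are at most $2^L$, then at most $2^k(kL)^{O(1)}$ intervals are visible at resolution $2^{-L}$. The factor $2^k$ disappears if there is no congestion cost or if all classes have the same preferences. Finally, with parameters given in binary, deciding whether a city is segregated is NP-hard.

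## I. Introduction

Whether crowding brings social groups together or sorts them apart is a basic question about cities. Mobility data suggest that large, dense cities are the more segregated ones [2]. Venkatasubramanian, Shi, Goldman, Sankar and Sivaram [1] account for this with a game in which agents weigh affinity and vacant space against congestion and competition. They study one and two classes, identify equilibrium with the maximum of a potential, and predict segregation where that potential is locally non-concave. They also note that the formulation extends to any number of classes.

Here we determine how far such a description can be extended. We fix the preferences and population shares, raise the density, and count how often the potential maximum changes between mixed and segregated. For suitably tuned preferences this number is exponential in the number of classes. We prove an upper bound, at finite resolution, with the same growth rate. We also show that no polynomial-time condition characterizes segregation in general unless P = NP.

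The model descends from Schelling's [3] and from the block model of Grauwin et al. [4], which is solved by maximizing a potential. It is also a model of a multicomponent mixture. In that language, a line of fixed shares is a *dilution line*, and our transitions are its *cloud points* [5]. Qiang, Luo and Zwicker [6] showed by simulation and scaling arguments that the gap between local and global stability grows with the number of components. Re-entrant transitions are known in spin models [7] and in self-assembling fluids [8]. Tuned mixtures can have critical points of any order [5] and prescribed coexisting phases [9]. We know of no earlier example with exponentially many cloud points on one dilution line.

Several of our tools are borrowed. The stability criterion is Gibbs's tangent plane test [10]. Encoding subset sums by two-state variables and a quadratic penalty is standard in optimization and statistical physics [11, 12]. Counting at finite resolution through polynomial approximation follows Yomdin [13]. The new step is to make the density itself sweep through exponentially many subset sums, using only the utility function of [1].

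## II. Mathematical Formulation: Maximum Potential and Segregation Windows

The composition of a block is a point $y=(y_0,\dots,y_k)$ of the probability simplex $\Sigma$. Here $y_0$ is the vacant fraction and $y_i$ is the density of class $i$. Class $i$ has an affinity $\alpha_i\ge0$ and a congestion cost $\beta_i\ge 0$. With $\alpha_0=\beta_0=0$, define

$$g_i(y)=\alpha_iy-\beta_iy^2-\ln y,\qquad F_i(y)=\int_0^y g_i,\qquad q_i(y)=-yg_i'(y)=1-\alpha_iy+2\beta_iy^2 .$$

The effective utility of class $i$ is $h_i=g_i(y_i)+\ln y_0$. The potential of a block is $\phi(y)=\sum_{i=0}^kF_i(y_i)$. For two classes these are the utility and, up to a constant, the potential of [1].

Let the classes have shares $p_i>0$ summing to one. At overall density $\rho\in(0,1)$ the mean composition is

$$x=x(\rho)=(1-\rho,\ \rho p_1,\dots,\rho p_k).$$

In a city with many large blocks, a state is a probability distribution $\mu$ on $\Sigma$ with mean $x$. An *equilibrium* is a state that maximizes $\int\phi\,d\mu$. The city is *mixed* if the uniform state, in which every block equals $x$, is an equilibrium. Otherwise it is *segregated*.

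The height of $\phi$ above its tangent plane at $x$ is

$$D(y;x)=\sum_{i=0}^k d_i(y_i;x_i),\qquad d_i(y;x)=F_i(y)-F_i(x)-g_i(x)(y-x). \tag{1}$$

Put $\Gamma(\rho)=\max_{y\in\Sigma}D(y;x(\rho))\ge0$. **The city is segregated exactly when $\Gamma(\rho)>0$.** Indeed, a state $\mu$ gains $\int D\,d\mu$ over the uniform state, so none gains if $\Gamma=0$. If $D(y;x)>0$, give a small fraction $f$ of the blocks the composition $y$ and the rest the composition $(x-fy)/(1-f)$. The gain is $fD(y;x)+O(f^2)>0$.

A *window* is a connected component of $\{\rho:\Gamma(\rho)>0\}$. Its *height* is the supremum of $\Gamma$ on it. Below, $c$ and $C$ denote positive constants that do not depend on the number of classes and may change from line to line.

## III. Segregation in the Multi-class System: Exponentially Many Windows

Our main result is that the pattern of mixed and segregated densities can reproduce any set of subset sums.

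**Theorem 1.**

(a) *Let $a_1,\dots,a_n$ be positive integers with sum $A$. There are a game with $n+2$ classes and equally spaced densities $\rho_0<\dots<\rho_A$ such that the city is segregated at $\rho_j$ if and only if $j$ is a subset sum of the $a_i$. It is mixed halfway between consecutive $\rho_j$.*

(b) *For every $k\ge3$, some $k$-class game with $\alpha_i,\beta_i,1/p_i\le C2^{12k}$ has at least $2^{k-2}$ windows of height at least $c2^{-15k}$.*

(c) *For every odd $k\ge3$, some $k$-class game with $p_i\ge c/k$, $\alpha_i\le Ck$ and $\beta_i\le Ck^2$ has at least $\binom{k-1}{(k-1)/2}$ windows of height at least $c2^{-15k}$.*

*In each case the Hessian of $\phi$ at $x(\rho)$ is negative definite on an interval containing all the windows constructed.*

Part (c) shows that neither very small classes nor very strong preferences are needed.

The mechanism is as follows. Affinity and congestion together give a class two preferred densities, which we call its *wells*. Place a green class near its upper well and a red class near its lower well. In a competing type of block, green drops to its lower well and red fills the space released.

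Now divide the red class into several classes, each of which can rise to its own upper well separately. The competing block pays off only if some collection of red classes fits the available space almost exactly. That space changes with the density, so the subset sums are tested one after another. The difficulty is that the payoff of a perfect fit also changes with the density. We choose the parameters so that this change vanishes to second order. The proof is in Appendices A and B.

The gains in potential are small, but the effect on an individual class need not be. The fraction of class $i$ that would have to move for that class to be evenly spread is

$$S_i(\mu)=\int (1-y_i/x_i)_+\,d\mu .$$

**Theorem 2.** *There is an absolute constant $S_*>0$ with the following property. For every $k\ge4$, some $k$-class game has densities $\rho_1<\rho_2<\dots<\rho_{2^{k-2}}$ such that:*

- *for odd $j$, the uniform state is the only equilibrium at $\rho_j$;*
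- *for even $j$, every equilibrium at $\rho_j$ has $S_k\ge S_*$.*

The class $k$ in this example is a very small minority. The proof is in Appendix C.

## IV. Number of Windows: Parametric Regimes

The test used in [1] asks whether the Hessian has a positive eigenvalue. It cannot produce behavior of this kind.

**Proposition 3.** *In any $k$-class game, the densities at which the Hessian has a positive eigenvalue form at most $k+1$ intervals.*

*Proof.* In the coordinates $y_1,\dots,y_k$, the Hessian at $x$ is

$$H=-\operatorname{diag}\big(q_i(x_i)/x_i\big)-\mathbf 1\mathbf 1^{T}/(1-\rho).$$

It is negative definite for small $\rho$. Moreover,

$$(1-\rho)\Big(\prod_{i=1}^k x_i\Big)\det(-H)=(1-\rho)\prod_{i=1}^kq_i(x_i)+\sum_{i=1}^kx_i\prod_{j\ne i}q_j(x_j)$$

is a nonzero polynomial in $\rho$ of degree at most $2k+1$. Every endpoint in $(0,1)$ of one of the intervals is a root. At an endpoint that is a simple root, exactly one eigenvalue vanishes and it changes sign. So an endpoint shared by two intervals is a multiple root. Hence $m$ intervals require at least $2m-1$ roots, counted with multiplicity. ∎

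To bound the true number of windows, fix an integer $L\ge2$. Call a window *visible at resolution $2^{-L}$* if it contains a density $\rho\in[2^{-L},1-2^{-L}]$ with $\Gamma(\rho)\ge2^{-L}$.

**Theorem 4.** *A $k$-class game with $\alpha_i,\beta_i,1/p_i\le2^L$ has at most $2^k(kL)^C$ windows visible at resolution $2^{-L}$. It has at most $(kL)^C$ if all $\beta_i=0$, or if all $k$ classes have the same pair $(\alpha_i,\beta_i)$.*

The proof is in Appendix D. Let $W(k,L)$ be the largest number of visible windows among these games. Theorems 1(b) and 4 give

$$2^{k-2}\le W(k,L)\le 2^k(kL)^C\qquad (k\ge3,\ L\ge15k+C).$$

In this range, when $L$ is polynomial in $k$, the construction is optimal up to a polynomial factor. At such resolutions an exponential count requires both congestion and differences between the classes' preferences.

## V. Exact Conditions for Segregation: Computational Hardness

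One might hope to replace the Hessian test by an exact condition that is equally easy to evaluate. The same mechanism rules this out unless P = NP.

**Theorem 5.** *Given a game with any number of classes, with rational $\alpha_i,\beta_i,p_i$ and $\rho$ written in binary, it is NP-hard to decide whether the city is segregated. This remains true when the Hessian at $x(\rho)$ is negative definite.*

The proof is in Appendix E.

## VI. Discussion

The simulations in [1] show a mixed city becoming segregated as its density rises. We have shown that the same utility function, with many classes, does not determine the direction of this effect at the potential maximum. The direction can reverse about $2^k$ times, even though the classes interact only by competing for vacant sites.

The results have three limitations. First, the examples are finely tuned, and the windows constructed in Theorem 1(b,c) lie in an interval of length $O(2^{-5k})$. They limit what can be proved about the model in general, and they do not describe typical parameters. Second, the uniform state is metastable in these windows. We make no claim that the improving moves simulated in [1] reach the potential maximum. Third, Theorem 4 does not count windows of arbitrarily small height. We leave open whether $2^{k+o(k)}$ bounds the total number, and whether exponentially many windows can be spread evenly over a fixed range of densities.

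## Appendix A: Mathematical analysis of one class

We drop the class index and regard $F$ as a function on $[0,\infty)$.

**Lemma A.** *Let $0<\ell<u$ and $w=u-\ell$. There are $\alpha,\beta>0$ and $t\in\mathbb R$ such that $F(y)=\mathrm{const}+ty-U(y)$, where*

$$U(y)=(y-\ell)^2(y-u)^2K(y),\qquad K(y)=\int_0^\infty\frac{s\,ds}{(s+\ell)^2(s+u)^2(s+y)}.$$

*We call this the class with wells $\ell,u$. It has the following properties.*

(a) *$U''>0$ outside $(\ell,u)$. Also $U(y)\ge c\operatorname{dist}(y,\{\ell,u\})^2$ for all $y\ge0$, with $c$ locally uniform in $\ell,u$.*

(b) *If $0<x<\ell$, then $d(y;x)<0$ for all $y\ne x$, and $g(x)-t\le\ln(\ell/x)$.*

(c) *The numbers $q(\ell)$ and $q(u)$ depend only on $r=u/\ell$. They tend to $0$ as $r\downarrow1$ and have positive derivative in $r$ for $r>1$ close to $1$. As $r\downarrow1$,*

$$wq'(u)/q(u)\to6,\qquad wq'(\ell)/q(\ell)\to-6 .$$

*Proof.* We have

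$$y\ln y=\int_0^\infty\Big(\frac y{1+s}-1+\frac s{s+y}\Big)ds .$$

So for $m\ge2$, the divided difference of $y\ln y$ at $z_0,\dots,z_m$ is $(-1)^m\int_0^\infty s\prod_j(s+z_j)^{-1}ds$. Let $P$ be the cubic that matches $y\ln y$ and its derivative at $\ell$ and $u$. Then $y\ln y-P=U$, and the leading coefficient of $P$ is negative. Write $P=\alpha y^2/2-\beta y^3/3+{}$an affine function. This gives the stated form of $F$, with $\beta>0$.

By Rolle's theorem, the quadratic $q=yU''$ has both roots in $(\ell,u)$. Hence $U''>0$ outside $(\ell,u)$. The mean of the roots is $\alpha/(4\beta)>\ell$, so $\alpha>0$. The rest of (a) follows from $K(y)\ge c/(1+y)$.

For (b), $U$ is strictly convex on $[0,\ell]$. Its tangent at $x$ has negative slope and is negative at $\ell$. Since $U\ge 0$, this tangent lies strictly below $U$ except at $x$, which says that $d(y;x)<0$. The second claim holds because $t=g(\ell)$ and $\alpha y-\beta y^2$ increases on $[0,\ell]$.

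For (c), multiplying both wells by $s$ replaces $(\alpha,\beta)$ by $(\alpha/s,\beta/s^2)$, so we may take $\ell=1$ and $u=r$. At either well, $q(y)=2yw^2K(y)$. This is $(r-1)^2$ times a positive analytic function of $r$. Also

$$wq'/q=\pm6+w/y+3wK'/K,$$

with the plus sign at $u$ and the minus sign at $\ell$. ∎

The class with parameters $(\alpha/s,\beta/s^2)$ will be called the *copy of size $s$*. Its wells are $s\ell$ and $su$, and its term in (1) satisfies

$$d^{(s)}(sy;sx)=s\,d(y;x). \tag{A1}$$

## Appendix B: Mathematical analysis of multi-class systems

### The underlying two-class system

Describe a green class $G$, a red class $R$ and their mean densities by

$$\omega=(\ell_G,u_G,\ell_R,u_R,x_G,x_R),\qquad \rho=x_G+x_R<1,\quad x_0=1-\rho .$$

Call $\omega$ *aligned* if $x_G=u_G$ and $x_R=\ell_R$. Near an aligned point, put

$$\tau=U_R'(x_R),\qquad J_i(y)=d_i(y;x_i)-\tau(y-x_i)\quad(i=0,G,R).$$

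The linear terms cancel on the simplex, so $D=J_0+J_G+J_R$. The three terms behave as follows.

- $J_R(y)=U_R(x_R)-U_R(y)$, which is maximal at both red wells.
- $J_0$ is maximal at $\bar y_0=x_0e^{-\tau}$.
- $J_G$ equals $-U_G$ at aligned points. It therefore has a nondegenerate local maximum $\bar y_G$ near $\ell_G$, where $g_G(\bar y_G)=g_G(x_G)+\tau$.

Define two smooth functions of $\omega$:

$$E=J_0(\bar y_0)+J_G(\bar y_G)+U_R(x_R),\qquad \theta=\frac{1-\bar y_0-\bar y_G-\ell_R}{w_R}.$$

Thus $E$ is the payoff of a perfect fit, and $\theta$ is the fraction of the red class that must be at its upper well to achieve it. A dot will denote the derivative with respect to $\ln\rho$ at fixed wells and shares.

**Lemma B1.** *Let $\kappa\in\{\tfrac12,1\}$. There is an aligned point $\omega^*$ such that every neighborhood of $\omega^*$ contains a point with $x_R<\ell_R$ and*

$$E=\dot E=\ddot E=0,\qquad\theta=\kappa,\qquad\dot\theta>0,\qquad\partial E/\partial x_G<0 .$$

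*Proof.* Write $q_G=q_G(x_G)$ and $q_R=q_R(x_R)$. Then $\dot\tau=q_R$, and at fixed $y$,

$$\dot J_i(y)=\tau\dot x_i-\big(g_i'(x_i)\dot x_i+q_R\big)(y-x_i).$$

Since $\sum_i\dot x_i=0$, and $\bar y_0,\bar y_G$ are critical points,

$$\dot E=(q_R-q_G)(x_G-\bar y_G)-(e^{-\tau}-1)(\rho+q_Rx_0). \tag{B1}$$

At every aligned point, $\tau=0$, $\bar y_0=x_0$ and $\bar y_G=\ell_G$. Consequently,

$$E=0,\qquad\dot E=w_G(q_R-q_G),\qquad\theta=w_G/w_R,\qquad x_G\,\partial E/\partial x_G=-w_Gq_G . \tag{B2}$$

By Lemma A(c), choose well ratios $r_G,r_R$ close to $1$ with $q_G(u_G)=q_R(\ell_R)=:q>0$. Choose the relative size of the classes so that $w_G=\kappa w_R$. Define $\lambda$ by

$$w_G\big(u_Gq_G'(u_G)-\ell_Rq_R'(\ell_R)\big)=\lambda q\,(u_G+\ell_R).$$

The number $\lambda$ is unchanged when both classes are scaled together. It is a weighted mean of numbers close to $6$ and $6\kappa$, so $\lambda>1$. Differentiating (B1) at such an aligned point gives

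$$\ddot E=-\lambda q\rho+q(\rho+qx_0)=q\big[q-(\lambda-1+q)\rho\big]. \tag{B3}$$

Scale both classes so that $\rho=q/(\lambda-1+q)\in(0,1)$. This defines $\omega^*$. At this point $E=\dot E=\ddot E=0$ and $\theta=\kappa$. Also $\dot{\bar y}_G=0$ and $\dot{\bar y}_0=-\rho-qx_0$, so $\dot\theta>0$.

It remains to move $x_R$ below $\ell_R$. Near $\omega^*$, use the coordinates

$$x_G/u_G,\quad r_G,\quad w_G/w_R,\quad \rho,\quad r_R,\quad x_R/\ell_R .$$

By (B2) and (B3), the Jacobian of $(E,\dot E,\theta,\ddot E)$ in the first four coordinates is lower triangular at $\omega^*$. Its diagonal entries are

$$-w_Gq,\qquad -w_G\,\frac{dq_G(u_G)}{dr_G},\qquad 1,\qquad -q(\lambda-1+q),$$

and none is zero. By the implicit function theorem, the four equations can be solved for every $x_R/\ell_R$ close to $1$. The two strict inequalities persist by continuity. ∎

### Splitting the red class

A *splitting* replaces the red class by copies of sizes $s_i>0$, with $\sum_is_i=1$ and mean densities $s_ix_R$. Write their densities in a block as $s_iz_i$. By (A1), the split game has

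$$D=J_0(y_0)+J_G(y_G)+U_R(x_R)-\sum_is_iU_R(z_i). \tag{B4}$$

Let $m$ be the distance from $\theta$ to the nearest subset sum of the $s_i$. Fix disjoint closed intervals $N_\ell,N_u$ around the green wells of $\omega^*$ on which $F_G''<0$.

**Lemma B2.** *For all $\omega$ sufficiently near $\omega^*$ with $x_R<\ell_R$, and for every splitting, the following hold with constants independent of the splitting.*

(a) *If $y_G\notin N_\ell$ and $y\ne x$, then $D<0$.*

(b) *If $y_G\in N_\ell$, then $D\le E-cm^2-c(y_0-\bar y_0)^2$.*

(c) *If $m\le c$, then $\max D\ge E-Cm^2$.*

*Proof.* (a) The vacancy term in (1) is negative unless $y_0=x_0$. By Lemma A(b), the corresponding statement holds for each red term. It also holds for the green term on $N_u$, by strict concavity. Outside $N_\ell\cup N_u$ the green term is negative, because it is uniformly close to the function $-U_G$ of $\omega^*$.

(b) Let $\bar z_i$ be the red well nearest to $z_i$, and set

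$$V=(y_0-\bar y_0)^2+(y_G-\bar y_G)^2+\sum_is_i(z_i-\bar z_i)^2 .$$

We have $J_0''\le-1$ on $(0,1]$ and $J_G''\le-c$ on $N_\ell$. With Lemma A(a) and (B4), this gives $D\le E-cV$. Let $I=\{i:\bar z_i=u_R\}$. Since the coordinates of $y$ sum to one,

$$(y_0-\bar y_0)+(y_G-\bar y_G)+\sum_is_i(z_i-\bar z_i)=w_R\Big(\theta-\sum_{i\in I}s_i\Big).$$

The Cauchy–Schwarz inequality gives $3V\ge w_R^2m^2$, and (b) follows.

(c) Let $I$ attain the distance $m$. Take $y_G=\bar y_G$, with $z_i=u_R$ for $i\in I$ and $z_i=\ell_R$ otherwise. Then $|y_0-\bar y_0|=w_Rm$. For small $m$ this point lies in $\Sigma$, and (B4) gives $D\ge E-Cm^2$. ∎

### Sweeping the density

Fix a point from Lemma B1 in the interior of the neighborhood of Lemma B2. At this point $\tau<0$, and we write $\tau=-5\sigma$.

**Lemma B3.** *Let $\eta_0>0$ be a sufficiently small constant. For $T\ge2$, put $\eta=\eta_0T^{-6}$. There are a two-class game and an increasing affine function $\rho(j)$, for real $|j|\le T$, such that every splitting has the following properties at density $\rho(j)$.*

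(a) *If $\kappa+\eta j$ is a subset sum of the $s_i$, then $\Gamma\ge cT^{-15}$, and $D(y;x)>0$ implies $y_0\ge e^{4\sigma}x_0$.*

(b) *If $\kappa+\eta j$ is at distance at least $\eta/2$ from all subset sums, then $D(y;x)<0$ for all $y\ne x$.*

(c) *The Hessian at $x$ is negative definite.*

*Moreover, $\rho(T)/\rho(-T)=1+O(\eta T)\le e^{\sigma/2}$.*

*Proof.* Starting from the fixed point, multiply $x_G$ by $1-\eta^{5/2}$. This determines the shares. Then multiply both $x_G$ and $x_R$ by $1+\eta j/\dot\theta$, with $\dot\theta$ evaluated at the fixed point. This determines $\rho(j)$. For small $\eta_0$, all these points satisfy the hypotheses of Lemma B2.

Let $b=-x_G\,\partial E/\partial x_G>0$ at the fixed point. Since $E=\dot E=\ddot E=0$ there, Taylor's theorem gives

$$E=b\eta^{5/2}+O(\eta^5+\eta^{7/2}T+\eta^3T^3)=\big(b+O(\sqrt{\eta_0})\big)\eta^{5/2},$$

$$\theta=\kappa+\eta j+O(\eta^{5/2}+\eta^2T^2)=\kappa+\eta j+O(\eta^{3/2}).$$

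In case (a), $m^2=O(\eta^3)$, so Lemma B2(c) gives $\Gamma\ge b\eta^{5/2}/2$. If $D>0$, then Lemma B2(a,b) gives $|y_0-x_0e^{-\tau}|=O(\eta^{5/4})$. Since $\tau=-5\sigma+O(\eta T)$, the second claim follows.

In case (b), $m\ge\eta/4$, so $E-cm^2<0$. Lemma B2(a,b) now applies.

Part (c) holds because $F_i''(x_i)<0$ for every class and for the vacancies. ∎

### Proof of Theorem 1

For (a), take $\kappa=1$ and $T=A+1$. Use the sizes $s_i=\eta a_i$ for $i\le n$, and $s_{n+1}=1-\eta A$. Write $a(I)=\sum_{i\in I}a_i$. The subset sums that include $s_{n+1}$ are the numbers $1+\eta(a(I)-A)$. All others are at most $\eta A$. Lemma B3 proves the claim with $\rho_j=\rho(j-A)$. It also shows that the uniform state is the only equilibrium at $\rho(j-A)$ for every half-integer $j$ from $-\frac12$ to $A+\frac12$.

For (b), take $n=k-2$ and $a_i=2^{i-1}$, so that $T=2^n$. Each of $0,\dots,2^n-1$ is a subset sum, which gives $2^n$ distinct windows. The parameter bounds follow from $s_i\ge\eta_0T^{-6}$.

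For (c), take $\kappa=\frac12$, $n=k-1$, $a_i=2^{i-1}$ and $T=2^n$, with

$$s_i=\frac1n+\eta\Big(a_i-\frac An\Big).$$

Subsets of size $n/2$ have the distinct sums $\frac12+\eta(a(I)-A/2)$. As $A$ is odd, these correspond to half-integers $j$. Every other subset sum is at least $1/n-\eta T$ away from $\frac12$. Thus Lemma B3(b) applies at every integer $|j|\le T$, and there are at least $\binom n{n/2}$ windows. The parameter bounds follow from $s_i\ge1/(2n)$. ∎

## Appendix C: Segregation of a small minority

We prove Theorem 2. Start with the game of Theorem 1(b) with $k-1$ classes, so that $A=2^{k-3}-1$. Consider the $2^{k-2}$ densities $\rho(j-A)$ with $j=-\frac12,0,\frac12,\dots,A$. Write $v$ for the mean vacancy of this game at the density in question.

At each segregated density, fix a state with two block compositions, both having vacancies, whose gain is some $\gamma>0$. Choose $r>1$ larger than all the finitely many ratios $2\Gamma/\gamma$.

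Add a blue class with wells $\ell_B$ and $u_B=r\ell_B$, taking its sites from the vacancies. Make its mean density $x_B$ proportional to the original density, so that the shares stay fixed. By the last claim of Lemma B3, we can arrange

$$e^{-\sigma}\ell_B\le x_B\le e^{-\sigma/2}\ell_B$$

at all the densities considered. We now let $\ell_B\to0$ with $r$ fixed.

**Comparison with the original game.** For a block $y$ of the new game, let $\tilde y$ be the block obtained by counting blue sites as vacant. Thus $\tilde y_0=y_0+y_B$, and $\tilde y_0$ has mean $v$. Let $D^+$ be the function (1) for the new game. Then

$$D^+(y)-D(\tilde y)=d_B(y_B;x_B)+d_0(\tilde y_0-y_B;v-x_B)-d_0(\tilde y_0;v).$$

The first term is nonpositive. By (A1), it tends uniformly to $-\infty$ where $y_B$ is bounded away from zero. The remaining difference is bounded, and is uniformly small where $y_B$ is small. Hence

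$$D^+(y)\le D(\tilde y)+o(1)\quad\text{uniformly in }y. \tag{C1}$$

**Mixed densities.** If $y_G\in N_u$, every term of $D^+$ is nonpositive, and all vanish only at the mean composition. If $y_G\notin N_u$, then $D(\tilde y)$ is bounded above by a negative number, by Lemma B3(b) and compactness. Then (C1) gives $D^+<0$. So the uniform state remains the only equilibrium.

**Segregated densities.** Let $\mu$ be an equilibrium of the new game. Spreading blue evenly over the two-composition state fixed above gives a gain of $\gamma-o(1)$. By (C1), $\int D(\tilde y)\,d\mu\ge\gamma/2$ once $\ell_B$ is small. Lemma B3(a) therefore gives

$$\mu(\tilde y_0\ge e^{4\sigma}v)\ge\gamma/(2\Gamma)>1/r .$$

Markov's inequality gives $\mu(y_B\ge u_B)\le x_B/u_B<1/r$. So the support of $\mu$ contains a block with $\tilde y_0\ge e^{4\sigma}v$ and $y_B<u_B$.

The maximal potential is a concave function of the mean composition, so it has a supporting hyperplane at any interior point. Hence there are numbers $h_i$ such that every block in the support maximizes

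$$\Psi(y)=\phi(y)-\sum_{i\ge1}h_iy_i$$

over the simplex. These maximizers are interior, since $-y\ln y$ has infinite slope at zero. In particular, they satisfy $g_B(y_B)+\ln y_0=h_B$.

In the block just found, raise $y_B$ to $u_B$ at the expense of vacancies. With $t_B$ as in Lemma A, this changes $\Psi$ by at least

$$(u_B-y_B)\big[t_B-h_B+\ln(\tilde y_0-u_B)\big].$$

The change cannot be positive. For small $\ell_B$ it follows that

$$h_B\ge t_B+\ln v+3\sigma. \tag{C2}$$

Now take any block in the support with $\tilde y_0\le e^\sigma v$. If $y_B>\ell_B$, lowering $y_B$ to $\ell_B$ would increase $\Psi$ by at least $(y_B-\ell_B)(h_B-t_B-\ln\tilde y_0)>0$. So $y_B\le\ell_B$. By (C2), $g_B(y_B)\ge t_B+2\sigma$, and Lemma A(b) gives

$$y_B\le e^{-2\sigma}\ell_B\le e^{-\sigma}x_B .$$

By Markov's inequality, such blocks have mass at least $1-e^{-\sigma}$. Therefore $S_B(\mu)\ge(1-e^{-\sigma})^2$. The number $\sigma$ was fixed independently of $k$, which proves the theorem. ∎

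## Appendix D: Upper bound on the number of windows

A *branch* of $g_i$ is the inverse of its restriction to a maximal interval of monotonicity in $(0,1]$. There is at most one increasing branch. There are at most two decreasing branches, and only one if $\beta_i=0$.

**Lemma D.** *For $0<\nu<\frac12$, every branch is uniformly within $\nu$ of a piecewise polynomial with $O(\log(1/\nu))$ pieces, each of degree $O(\log(1/\nu))$. The constants are absolute.*

*Proof.* Mark the point $0$ and the real parts of the roots of $q$. Where the value of the branch is within $\nu$ of a marked point, approximate it by that point. Cover the rest of $(0,1]$ by $O(\log(1/\nu))$ intervals $|y-a|\le r/100$, where $a\in(0,1]$ and $r$ is the distance from $a$ to the marked points.

The function $g'(z)=-q(z)/z$ has at most two zeros and one pole. On the complex disc $|z-a|\le r/40$, it therefore satisfies

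$$|g'(z)/g'(a)-1|\le(41/40)^2(40/39)-1<1/10 .$$

So $g$ is injective on this disc. By Rouché's theorem, its inverse is holomorphic on the disc of radius $0.9|g'(a)|r/40$ about $g(a)$, where it is bounded by $2$. The interval $|y-a|\le r/100$ is mapped into the concentric disc of half that radius. There the Taylor polynomial of degree $n$ of the inverse has error $O(2^{-n})$. ∎

We use the following bound [14]. Given $s$ real polynomials of degree at most $n$ in two variables, the sets on which their signs take prescribed values have $O(s^2n^2)$ connected components in total.

### Proof of Theorem 4

Put $\epsilon=2^{-L}$ and $\nu=(\epsilon/k)^{C_0}$, where $C_0$ is a large constant. "Polynomially many" will mean $(kL)^{O(1)}$. The function

$$\Pi_i(y)=F_i(y)-yg_i(y)=y-\alpha_iy^2/2+2\beta_iy^3/3$$

is a polynomial. Writing $b_i=g_i(x_i(\rho))$, we have

$$D=\sum_{i=0}^k\big[F_i(y_i)-b_iy_i-\Pi_i(x_i)\big].$$

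Cover $[\epsilon,1-\epsilon]$ by $O(L)$ intervals that shrink geometrically toward its ends. On each, replace $\ln\rho$ and $\ln(1-\rho)$ by Taylor polynomials of degree $O(\log(1/\nu))$ and error at most $\nu$. This turns $b_i$ into a piecewise polynomial $\tilde b_i(\rho)$. It turns $D$ into a function $\tilde D$ with $|\tilde D-D|\le\nu$ on $\Sigma$.

**Patterns.** A maximizer $y$ of $\tilde D$ is interior, so $g_i(y_i)=\tilde b_i+\tau$ for all $i$ and some multiplier $\tau$. Some coordinate has $y_i\ge x_i\ge\epsilon^2$, which gives $|\tau|\le8/\epsilon$. At most one coordinate has $g_i'(y_i)>0$. Otherwise a small transfer between two such coordinates would increase $\tilde D$.

Thus $y_i=Y_i(\tilde b_i+\tau)$ for a *pattern* of branches $Y_i$, at most one of which is increasing. There are at most $(k+1)2^k$ patterns, and at most $k+1$ if all $\beta_i=0$.

Suppose instead that all classes have the same preferences. Permuting the class coordinates leaves $\sum_iF_i(y_i)$ unchanged. So some maximizer has $y_1,\dots,y_k$ ordered oppositely to $\tilde b_1,\dots,\tilde b_k$. Its pattern is determined by this order and two cut positions. The differences $\tilde b_i-\tilde b_j$, for $i,j\ge1$, are polynomials in $\rho$ of degree at most two. Hence only $O(k^2)$ orders occur, with ties broken by index, and $O(k^4)$ patterns suffice.

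**Counting for one pattern.** Approximate each $Y_i$ by Lemma D, and let $P_i$ be the value of the approximation at $\tilde b_i(\rho)+\tau$. Let $Z$ consist of the points $(\rho,\tau)\in[\epsilon,1-\epsilon]\times[-8/\epsilon,8/\epsilon]$ at which all these branches are defined and

$$\Big|\sum_iP_i-1\Big|\le(k+1)\nu,\qquad\tau+\sum_i\big[\Pi_i(P_i)-\Pi_i(x_i)\big]\ge\epsilon/2 . \tag{D1}$$

For $y_i=Y_i(\tilde b_i+\tau)$, we have the identity

$$\tilde D=\tau\sum_iy_i+\sum_i[\Pi_i(y_i)-\Pi_i(x_i)].$$

If $\Gamma(\rho)\ge\epsilon$, apply this identity to a maximizer of $\tilde D$. It shows that $\rho$ lies in the projection of $Z$ for that maximizer's pattern.

Conversely, let $(\rho,\tau)\in Z$. The values $Y_i(\tilde b_i+\tau)$ sum to $1+O(k\nu)$. Normalize them to a point of $\Sigma$. Since $y\ln y$ is Hölder continuous with exponent $\frac12$ on $[0,1]$, this point has

$$D\ge\epsilon/2-O(k^2\sqrt\nu/\epsilon)>0 .$$

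So every connected subset of $Z$ projects into a single window, and every visible window meets the projection of some $Z$.

Finally, the boundaries of the polynomial pieces and of the branch domains lie on polynomially many curves of polynomial degree. These have the form $\rho=\mathrm{const}$ or $\tilde b_i(\rho)+\tau=\mathrm{const}$. By [14], they determine polynomially many sign conditions. Under each sign condition, (D1) consists of three polynomial inequalities of polynomial degree. A second application of [14] shows that $Z$ is a union of polynomially many connected sets. Multiplying by the number of patterns proves the theorem. ∎

## Appendix E: Computational hardness

We prove Theorem 5 by reduction from the NP-complete problem SUBSET SUM [15]. Given positive integers $a_1,\dots,a_n$ with sum $A$, and an integer $1\le a_*\le A$, it asks whether $a_*$ is a subset sum.

The class with wells $1$ and $2$ has

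$$\alpha=28\ln2-18,\qquad\beta=9\ln2-6 .$$

Take copies of sizes $s_i=a_i/(4A)$ for $i\in\{1,\dots,n,*\}$. Put the first $n$ at their lower wells, $x_i=s_i$, and the last at its upper well, $x_*=2s_*$. Then $x_0\ge\frac14$. With $y_i=s_iz_i$,

$$D=d_0(y_0;x_0)-\sum_is_iU(z_i).$$

Fix $r\in(0,\frac12)$ such that $U''>0$ within distance $r$ of either well. Let $\Omega$ be the set of blocks in which every $z_i$ is within $r$ of its initial well.

If the instance has no solution, then $D\le-cA^{-2}$ outside $\Omega$. To see this, suppose first that some $z_i$ is farther than $r$ from both wells. Then $D\le-cs_i\le-c/A$. Otherwise, a nonempty set of classes has changed wells. The signed sum of their sizes is a nonzero multiple of $1/(4A)$. The Cauchy–Schwarz argument of Lemma B2(b) then gives $D\le-cA^{-2}$.

Now change $x_*$ to $s_*(2-\zeta)$, where $\zeta=\zeta_0A^{-2}$ and $\zeta_0$ is a small rational constant. This changes $D$ by $O(\zeta)$ uniformly. Next, round $\alpha$ and $\beta$ to rationals within $\zeta^2A^{-3}$, and form the copies from the rounded values. This changes $D$ by $O(\zeta^2/A)$. The resulting rational game can be computed in polynomial time. It has $F_i''(x_i)<0$ for every $i$, so its Hessian is negative definite.

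If there is no solution, $D$ remains negative outside $\Omega$. Inside $\Omega$, every term of (1) is nonpositive by concavity. The city is therefore mixed.

If there is a solution $I$, take $z_i=2$ for $i\in I$, and $z_i=1$ for all other classes, including $*$. The vacancy then differs from its mean by $s_*\zeta$, and

$$D=s_*\big(U''(2)\,\zeta+O(\zeta^2)\big)>0 .$$

The city is therefore segregated. ∎
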